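# A Short Proof of the Oracle Inequality for Predictive Inference under Temporal Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Huang and Wang calibrate prediction sets on a look-back window chosen from the data. They show that, whatever the drift, the coverage error is within a constant factor of the best bias-variance bound over all windows. We give a short proof of this oracle inequality for the same algorithm and the same tuning. It applies Bernstein's inequality at four deterministic points and handles all other points by monotonicity. The argument also lowers the constant from $6$ to $16/3$, reduces the failure probability, and requires continuity of the current distribution only.

## 1 Introduction

A prediction set is only as reliable as the data used to calibrate it. When the distribution drifts, recent observations are relevant but few, while older ones are plentiful but biased. Han, Huang and Wang (2024b), henceforth HHW, address this conflict with an *adaptive rolling window*. Their main theorem states that the selected window nearly optimizes a bias-variance bound on the coverage error. Its proof is considerably longer than that of the analogous statement for means, because it must control sample quantiles of non-identically distributed data at several levels.

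**Main contributions.** We prove the theorem from one elementary lemma. We fix the benchmark window first, which determines two non-random intervals around the target quantile. The benchmark estimate lies in the smaller interval, so its selection criterion is small. Any estimate whose criterion is that small lies in the larger interval. Since distribution functions are monotone, both claims need concentration only at the four endpoints.

The original argument uses four technical lemmas and two intermediate theorems (HHW, Lemmas B.1–B.4 and Theorems 3.1–3.2). The following parts of it are no longer needed:

- the transformation of the data into i.i.d. uniform variables, and the perturbation bound for order statistics that undoes it;
- left and right empirical quantiles at perturbed levels, and their concentration inequalities;
- control of the bias proxy at every window, with its union bound over pairs of windows;
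- separate arguments for selected windows shorter and longer than the benchmark.

The only result we quote is the scalar Bernstein inequality.

**Related works.** The algorithm and the theorem are due to HHW, and theirs is the only earlier proof we know. We keep two of their ideas and reprove what we need of them. One is to linearize the variance term in Bernstein's inequality (their Lemma B.2). The other is to bound the bias proxy by trapping a sample quantile between deterministic points (their proof of Theorem 3.2). Converting a quantile deviation into a deviation of a Bernoulli average is classical (Serfling, 1980, Section 2.3). Our observation is that a second pair of deterministic points traps the *selected* quantile as well, so that a single estimate serves for the whole proof.

The selection rule is a version of the *Goldenshluger-Lepski method* (Goldenshluger and Lepski, 2008), which Han, Huang and Wang (2024a) applied to drifting means. Comparing two estimators through a third one indexed by both is standard for this method; see also Lacour and Massart (2016). Our use of the shorter of two windows is an instance of that device. Controlling stochastic errors only on the high-variance side of a fixed benchmark is also familiar, for example from Comte and Johannes (2012, Lemma 2.1).

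Other guarantees under drift concern different procedures. Mazzetto and Upfal (2023) select a window using uniform convergence bounds, which do not capture the variance factor $\alpha(1-\alpha)$ appearing below. Liang, Ren and Chen (2026) bound the cumulative training-conditional regret of a drift-detection method. Halkiewicz (2026) studies rolling calibration under local stationarity and weak dependence. Variance-dependent uniform bounds for empirical distribution functions are available for i.i.d. data (Bartl and Mendelson, 2023; Reeve, 2024), but we need no result of that kind.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The supremum norm is $\|\cdot\|_\infty$ and the total variation distance is $\mathrm{TV}$. Every cumulative distribution function (CDF) is extended to $[-\infty,\infty]$ by the values $0$ at $-\infty$ and $1$ at $\infty$.

**Outline.** Section 2 states the problem. Section 3 recalls the algorithm and presents the lemma. Section 4 proves the oracle inequality, and Section 5 comments on the argument. The appendices contain the remaining proofs and the statement of Bernstein's inequality.

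## 2 Problem setup

Throughout, the current time $t\ge1$ and the miscoverage level $\alpha\in(0,1)$ are fixed.

### 2.1 Predictive inference

In period $j\in[t]$ we observe a batch $\{(\boldsymbol x_{j,l},y_{j,l})\}_{l=1}^{B_j}$ of $B_j\ge1$ calibration samples from a distribution $\mathcal P_j$. We are given a real-valued conformity score $s$. It is trained independently of these samples, so we regard it as deterministic. A data-dependent threshold $\widehat q$ defines the prediction set
$$
\widehat C_t(\boldsymbol x)=\{y:\ s(\boldsymbol x,y)\le \widehat q\}.
$$
The aim is to cover a fresh sample $(\boldsymbol x_t,y_t)\sim\mathcal P_t$ with probability close to $1-\alpha$, conditionally on the calibration data.

### 2.2 Reduction to quantile estimation

Let $u_{j,l}=s(\boldsymbol x_{j,l},y_{j,l})$ and let $F_j$ be its CDF. Then
$$
\mathbb P\big(y_t\in\widehat C_t(\boldsymbol x_t)\mid\text{calibration data}\big)=F_t(\widehat q). \tag{2.1}
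$$
It therefore suffices to bound $|F_t(\widehat q)-(1-\alpha)|$. We do so for arbitrary real random variables $u_{j,l}\sim F_j$ that satisfy two assumptions.

**Assumption 2.1 (Independence).** The variables $\{u_{j,l}: j\in[t],\ l\in[B_j]\}$ are independent.

**Assumption 2.2 (Continuity).** The current CDF $F_t$ is continuous.

HHW assume in addition that $F_1,\dots,F_{t-1}$ are continuous.

## 3 Methodology

We first recall the procedure of HHW, and then state the one probabilistic estimate used to analyze it.

### 3.1 The adaptive rolling window

For a window $k\in[t]$, the sample size, empirical CDF and sample quantile are
$$
B_{t,k}=\sum_{j=t-k+1}^tB_j,\qquad
\widehat F_k(x)=\frac1{B_{t,k}}\sum_{j=t-k+1}^t\sum_{l=1}^{B_j}\mathbf 1\{u_{j,l}\le x\},\qquad
\widehat q_k=\inf\{x\in\mathbb R:\widehat F_k(x)\ge1-\alpha\}.
$$
We center the CDFs at the target level:
$$
G=F_t-(1-\alpha),\qquad \widehat G_k=\widehat F_k-(1-\alpha).
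$$
Thus $G(x)$ is the coverage error of the threshold $x$, and $\widehat G_k(x)$ is its empirical counterpart. Given a hyperparameter $\delta'\in(0,1/4]$, the bias and stochastic error of window $k$ are measured by
$$
\phi_k=\max_{t-k+1\le j\le t}\|F_j-F_t\|_\infty,\qquad
\psi_k=\frac54\sqrt{\frac{2\alpha(1-\alpha)\log(2/\delta')}{B_{t,k}}}+\frac{4\log(2/\delta')}{B_{t,k}}.
$$
These are $\phi(t,k)$ and $\psi(t,k,\delta')$ in HHW. Note that $\phi_k$ is non-decreasing in $k$. Let $\psi_k'$ be $\psi_k$ with $\delta'/2$ in place of $\delta'$. Since $\delta'\le1/4$ gives $\log(4/\delta')\le\frac43\log(2/\delta')$, we have
$$
\psi_k\le\psi_k'\le\tfrac43\psi_k. \tag{3.1}
$$

> **Algorithm 1** (HHW, Algorithm 1).
>
> 1. For each $k\in[t]$, compute the bias proxy
> $$
> \widehat\phi_k=\frac5{12}\max_{i\in[k]}\Big(|\widehat G_i(\widehat q_k)|-\frac65\psi_k'-\frac45\psi_i'\Big)_+. \tag{3.2}
> $$
> 2. Let $\widehat k$ be any minimizer of $\widehat\phi_k+\psi_k$ over $k\in[t]$, and return $\widehat q_{\widehat k}$.

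### 3.2 Empirical coverage inside and outside an interval

For a radius $r\ge0$, collect the thresholds whose coverage error is at most $r$:
$$
I(r)=\{x\in[-\infty,\infty]:\ |G(x)|\le r\}.
$$
The function $G$ is continuous and non-decreasing, and it has a real zero. Hence $I(r)$ is a non-empty closed interval, possibly with infinite endpoints. The next lemma says that the empirical error is small inside this interval and large outside it.

**Lemma 3.1 (Interval bounds).** *Suppose Assumptions 2.1 and 2.2 hold. Fix $i\in[t]$ and $r\ge\phi_i$, and write $I(r)=[a,b]$. With probability at least $1-2\delta'$, both of the following hold.*

*(a) For all $x\in[a,b]$,*
$$
|\widehat G_i(x)|\le\tfrac65(r+\phi_i)+\tfrac45\psi_i.
$$

*(b) For all $x>b$,*
$$
\widehat G_i(x)>\tfrac45(r-\phi_i-\psi_i),
$$
*and for all $x<a$ the same lower bound holds for $-\widehat G_i(x)$.*

The proof, given in Appendix A.1, applies Bernstein's inequality at $a$ and at $b$.

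## 4 Theoretical analysis

We now compare the output of Algorithm 1 with an arbitrary fixed window.

**Theorem 4.1 (Oracle inequality).** *Suppose Assumptions 2.1 and 2.2 hold, and run Algorithm 1 with $\delta'\in(0,1/4]$. For each fixed $k\in[t]$, with probability at least $1-4k\delta'$,*
$$
\big|F_t(\widehat q_{\widehat k})-(1-\alpha)\big|\le\frac{16}3(\phi_k+\psi_k). \tag{4.1}
$$
*In particular, if $\delta\in(0,1)$ and $\delta'=\delta/(4t^2)$, then with probability at least $1-\delta/t$,*
$$
\begin{aligned}
\big|F_t(\widehat q_{\widehat k})-(1-\alpha)\big|
&\le\frac{16}3\min_{k\in[t]}\{\phi_k+\psi_k\}\\
&\le22\log\Big(\frac{8t^2}\delta\Big)\min_{k\in[t]}\bigg\{\phi_k+\sqrt{\frac{\alpha(1-\alpha)}{B_{t,k}}}+\frac1{B_{t,k}}\bigg\}.
\end{aligned} \tag{4.2}
$$

This contains Theorem 4.1 of HHW. It also contains the explicit version in their Appendix A.3, which is the first line of (4.2) with constant $6$ and probability $1-\delta$.

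**Proof of Theorem 4.1.** Set $r=\phi_k+\psi_k$ and $R=\frac{16}3r$. Both radii are deterministic, and both are at least $\phi_i$ for every $i\in[k]$. With probability at least $1-4k\delta'$, the conclusions of Lemma 3.1 hold for both radii and all $i\in[k]$. We work on this event.

*Step 1: the selection criterion is at most $r$.* Use the radius $r$. By part (b) with $i=k$, the function $\widehat G_k$ is negative to the left of $I(r)$ and positive to its right. Hence $\widehat q_k\in I(r)$, and part (a) gives
$$
|\widehat G_i(\widehat q_k)|\le\tfrac{12}5\phi_k+\tfrac65\psi_k+\tfrac45\psi_i,\qquad\forall i\in[k].
$$
So $\widehat\phi_k\le\phi_k$ by (3.1) and (3.2). The choice of $\widehat k$ now yields
$$
\widehat\phi_{\widehat k}+\psi_{\widehat k}\le r. \tag{4.3}
$$

*Step 2: the output lies in $I(R)$.* Let $m=\min\{k,\widehat k\}$. Since $\phi_m\le\phi_k$ and $\psi_m$ is either $\psi_k$ or $\psi_{\widehat k}$, we get from (4.3) that
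$$
\psi_m\le r,\qquad \phi_m+\psi_m\le r+\psi_{\widehat k}. \tag{4.4}
$$
If $\widehat q_{\widehat k}\notin I(R)$, then
$$
\begin{aligned}
R&<\tfrac54|\widehat G_m(\widehat q_{\widehat k})|+\phi_m+\psi_m
&&\text{(by part (b) with radius } R\text{, as } m\le k)\\
&\le3\widehat\phi_{\widehat k}+\tfrac32\psi'_{\widehat k}+\psi'_m+\phi_m+\psi_m
&&\text{(by (3.2), as } m\le\widehat k)\\
&\le3\big(\widehat\phi_{\widehat k}+\psi_{\widehat k}\big)+\tfrac73r
&&\text{(by (3.1) and (4.4))}\\
&\le R.
&&\text{(by (4.3))}
\end{aligned}
$$
This contradiction proves (4.1).

For (4.2), take $k$ to minimize the deterministic quantity $\phi_k+\psi_k$, and note that $4k\delta'\le\delta/t$. The second line follows from the definition of $\psi_k$, because $\log(2/\delta')=\log(8t^2/\delta)\ge1$. $\square$

The coverage guarantee of HHW (their Corollary 4.1) follows as well; see Appendix A.2.

**Corollary 4.1 (Training-conditional coverage).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$. Build $\widehat C_t$ from the output of Algorithm 1 with $\delta'=\delta/(4t^2)$, and put*
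$$
\varepsilon=22\log\Big(\frac{8t^2}\delta\Big)\min_{k\in[t]}\bigg\{\max_{t-k+1\le j\le t}\mathrm{TV}(\mathcal P_j,\mathcal P_t)+\sqrt{\frac{\alpha(1-\alpha)}{B_{t,k}}}+\frac1{B_{t,k}}\bigg\}.
$$
*With probability at least $1-\delta$, the conditional coverage (2.1) is within $\varepsilon$ of $1-\alpha$. Moreover,*
$$
\big|\mathbb P\big(y_t\in\widehat C_t(\boldsymbol x_t)\big)-(1-\alpha)\big|\le(1-\delta)\varepsilon+\delta\max\{\alpha,1-\alpha\}.
$$

## 5 Discussions

The event used to prove (4.1) involves only the last $k$ batches. On that event, the bound holds whatever values the older observations take. This explains why longer windows need no probabilistic analysis. The count of $4k$ events also shows that the tuning $\delta'=\delta/(4t)$ suffices for confidence $1-\delta$.

The proof uses only two properties of the bias: $\phi_i$ is non-decreasing, and it bounds $\|\mathbb E\widehat F_i-F_t\|_\infty$. Theorem 4.1 therefore remains true with $\phi_k$ replaced by
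$$
\bar\phi_k=\max_{i\in[k]}\|\mathbb E\widehat F_i-F_t\|_\infty\le\phi_k.
$$
This quantity measures drift after averaging over the window, as in the error decomposition of Mazzetto and Upfal (2023). The difference can matter. Fix $\alpha$, let every $B_j=1$, and suppose that only period $t-d$ differs from the present, by a constant Kolmogorov-Smirnov distance. Then $\bar\phi_t\le1/(d+1)$. Up to logarithmic factors, the oracle bound improves from order $d^{-1/2}$ to order $d^{-1}+t^{-1/2}$.

## A Proofs

### A.1 Proof of Lemma 3.1

Let $\ell=\log(2/\delta')/B_{t,i}$, so that $\frac45\psi_i=\sqrt{2\alpha(1-\alpha)\ell}+\frac{16}5\ell$. For an endpoint $z\in\{a,b\}$, put $\mu_z=\mathbb E\widehat G_i(z)$. Then $|\mu_z-G(z)|\le\phi_i$.

The variable $\widehat F_i(z)$ is an average of independent indicators, which are constant if $z$ is infinite. Its mean is $p=1-\alpha+\mu_z$. Since $u\mapsto u(1-u)$ is concave and $1$-Lipschitz on $[0,1]$, the average variance of the indicators is at most $p(1-p)\le\alpha(1-\alpha)+|\mu_z|$. By Bernstein's inequality (Lemma B.1), with probability at least $1-2\delta'$, both endpoints satisfy
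$$
|\widehat G_i(z)-\mu_z|\le\sqrt{2\alpha(1-\alpha)\ell}+\sqrt{2|\mu_z|\ell}+\tfrac23\ell<\tfrac15|\mu_z|+\tfrac45\psi_i. \tag{A.1}
$$
The last step uses $\sqrt{2|\mu_z|\ell}\le\frac15|\mu_z|+\frac52\ell$ and $\frac52+\frac23<\frac{16}5$.

(a) We have $|\mu_z|\le r+\phi_i$, so (A.1) gives the claim at $a$ and $b$. It extends to $[a,b]$ because $\widehat G_i$ is monotone.

(b) Let $x>b$. Then $b$ is finite, so $G(b)=r$ by continuity, and $\mu_b\ge r-\phi_i\ge0$. By monotonicity and (A.1),
$$
\widehat G_i(x)\ge\widehat G_i(b)>\tfrac45(\mu_b-\psi_i)\ge\tfrac45(r-\phi_i-\psi_i).
$$
For $x<a$ we have $G(a)=-r$, and the same argument applies with the signs reversed. $\square$

### A.2 Proof of Corollary 4.1

The first claim follows from (2.1), (4.2) and $\|F_j-F_t\|_\infty\le\mathrm{TV}(\mathcal P_j,\mathcal P_t)$. The conditional coverage error never exceeds $\max\{\alpha,1-\alpha\}$, and it exceeds $\varepsilon$ with probability at most $\delta$. Taking expectations gives the second claim. $\square$

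## B Technical lemma

We use the following textbook result (Boucheron, Lugosi and Massart, 2013, Sections 2.7–2.8).

**Lemma B.1 (Bernstein's inequality).** *Let $X_1,\dots,X_n$ be independent with values in $[0,1]$, and let $\sigma^2=\frac1n\sum_{l=1}^n\operatorname{var}(X_l)$. For each $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$
\bigg|\frac1n\sum_{l=1}^n(X_l-\mathbb EX_l)\bigg|\le\sqrt{\frac{2\sigma^2\log(2/\delta')}n}+\frac{2\log(2/\delta')}{3n}.
$$
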